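\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}\newcommand{\C}{\mathcal C}\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}\newcommand{\I}{\mathcal I}
\newcommand{\Av}{\mathbb E}\newcommand{\Sm}{\overline{\mathbb E}}
\newcommand{\Exp}{\operatorname{Exp}}\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Sec}{\operatorname{Sec}}\newcommand{\DGUC}{\operatorname{DGUC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Curvature Obstructs Acceleration in\\ Riemannian Projection-Free Optimization}
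\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On $p$-uniformly convex sets, Riemannian Frank--Wolfe minimizes a smooth strongly convex objective at the rate $T^{-p/(p-1)}$, provided the logarithm map has bounded distortion. In Euclidean space this rate can be improved to $T^{-(p+2)/(p-1)}$. We prove that on manifolds the Frank--Wolfe exponent cannot be improved. For every $p>2$, every deterministic algorithm with $T$ exact linear-oracle calls has worst-case error $\widetilde\Omega(T^{-p/(p-1)})$, at fixed diameter and fixed modulus of convexity. This holds even when the logarithm differential is arbitrarily close to an isometry and the condition number of the objective is arbitrarily close to one. For $p=2$ we obtain $\Omega(T^{-2})$ with a polylogarithmically small modulus. For $p>4$, an obstruction remains when the sectional curvature near the feasible set is arbitrarily small: the error is $\widetilde\Omega(T^{-p/(p-2)})$, which excludes the Euclidean rate.
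\end{abstract}

\section{Introduction}

Frank--Wolfe methods access a feasible set through a linear minimization oracle (LMO), and they converge faster when the set is curved. For a smooth strongly convex objective on a $p$-uniformly convex Euclidean set, their error after $T$ calls is $O(T^{-p/(p-1)})$ \cite{GH,KAP}. Nguyen \cite{Ng} obtained the same rate for Riemannian Frank--Wolfe (RFW). In that theorem the manifold enters through one number, a lower bound on the differential of the logarithm map. Nguyen also showed that the short-step rule attains the exponent when $p>3$, and asked which rates are unavoidable over broader classes of Riemannian projection-free algorithms.

The Euclidean version of this question has recently been settled. The optimal rate is $T^{-(p+2)/(p-1)}$, so Frank--Wolfe is suboptimal for every $p$ \cite{Po}; see also \cite{GL}. It is natural to expect the same acceleration on any manifold whose logarithm maps are nearly isometric.

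We show that this expectation is false. For $p>2$, the minimax error over the class of \cite{Ng} satisfies
\begin{equation}\label{eq:intro1}
 T^{-p/(p-1)}(\log T)^{-24/(p-1)}\ \lesssim\ \text{minimax error}\ \lesssim\ T^{-p/(p-1)} .
\end{equation}
The lower bound allows arbitrary feasible base points and arbitrary query directions. Gradient evaluations, membership tests and geometric operations are not counted in $T$.

The mechanism can be seen on a simplex whose vertices are discovered one at a time. Suppose that an oracle answer places weights $\lambda_j$ on undiscovered vertices. Uniform convexity acts like a penalty $\sum_j\lambda_j^2$. It makes the answer spread over many vertices, and acceleration exploits this. We build a metric in which the logarithm adds a penalty of the form $\sum_j\lambda_j\sum_{i>j}\lambda_i$. Since
\[
 \sum_j\lambda_j^2+2\sum_j\lambda_j\sum_{i>j}\lambda_i=\Big(\sum_j\lambda_j\Big)^2,
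\]
the second penalty can cancel the incentive to spread. The metric reads the weight $\sum_{i>j}\lambda_i$ from a height coordinate and the first $j$ weights, so it discloses nothing about later vertices. The work lies in making the cancellation effective from every feasible base point while the set remains uniformly convex.

\paragraph{Contributions.}
\begin{enumerate}
\item We construct manifolds with nearly isometric logarithms, and uniformly convex sets in them, on which an exact LMO call reveals at most one new coordinate (Proposition~\ref{prop:chain}).
\item We prove \eqref{eq:intro1}. This determines the oracle-level exponent over the class of \cite{Ng} and shows that RFW attains it (Theorem~\ref{thm:main}).
\item For $p>4$, we show that sectional curvature of arbitrarily small magnitude already makes the exponent worse than the Euclidean one (Theorem~\ref{thm:curv}).
\end{enumerate}

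\paragraph{Related work and positioning.}
\emph{Riemannian projection-free methods.} RFW and its logarithmic oracle are due to Weber and Sra \cite{WS}. Scieur et al.\ \cite{Sc} introduced Riemannian notions of strongly convex sets. Nguyen \cite{Ng} extended them to power-type moduli and isolated the logarithm differential. The lower bound in \cite{Ng} concerns the trajectories of RFW itself.

\emph{Linear-oracle lower bounds.} Our final estimate is the sparsity argument of Jaggi \cite{Ja} and Lan \cite{La}. Zero-chain sets based on weighted $\ell_1$ constraints were introduced by Grimmer and Liu \cite{GL}, and Pokutta \cite{Po} treated prescribed diameters and uniformly convex sets. Halbey, Roux and Pokutta \cite{HRP} bound particular step rules. The upper bound of \cite{Po} shows that no Euclidean instance can give \eqref{eq:intro1}. We pass from a zero-chain to general algorithms by the usual resisting rotation \cite{NY,CDHS}.

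\emph{Obstructions to Riemannian acceleration.} Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB} showed that negative curvature obstructs the acceleration of gradient methods. Their arguments use volume growth in large balls, where the logarithm is strongly distorted and objectives are ill-conditioned. Here both quantities are arbitrarily close to one.

Section~\ref{sec:prelim} fixes the problem class and the oracle model. Section~\ref{sec:family} defines the hard family. Sections~\ref{sec:jacobi} and~\ref{sec:convex} show that it belongs to the class. Section~\ref{sec:chain} proves the zero-chain property, Section~\ref{sec:main} derives the lower bounds, and Section~\ref{sec:disc} discusses their scope.

\section{Preliminaries and problem setting}\label{sec:prelim}

\subsection{The geometry-controlled class}

We minimize $f$ over a compact subset $\C$ of a Riemannian manifold $\M$. Assume that any $x,y\in\C$ are joined by a unique minimizing geodesic $\gamma_{xy}:[0,1]\to\C$. Following \cite{Ng}, we write $\C\in\DGUC_p(\alpha)$ if $\C$ always contains the ball with center $\gamma_{xy}(t)$ and radius
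\[
 \alpha\, t(1-t)\,D^{1-p}\dist(x,y)^p,\qquad D=\operatorname{diam}\C .
\]

\begin{definition}[Problem class]
For $\alpha\in(0,1]$ and $\iota\in(0,\frac12]$, the class $\mathcal P_p(\alpha,\iota)$ consists of the following instances. The manifold is $\R^d$ with a smooth complete metric. The set $\C\in\DGUC_p(\alpha)$ contains $0$ and has diameter one. For all $x,y\in\C$, the singular values of $(D\Log_x)_y$ and the eigenvalues of $\operatorname{Hess}f(x)$ lie in $[1-\iota,1+\iota]$.
\end{definition}

By \cite[Theorems 6.3 and 6.5]{Ng}, the errors $h_t$ of short-step RFW on this class satisfy $h_{t+1}\le h_t-\min\{h_t/2,\,c_ph_t^{2-1/p}\}$ with $c_p\asymp\alpha^{2/p}$. Also $h_1\le3/2$, by smoothness and the step rule. Hence
\begin{equation}\label{eq:upper}
 f(x_T)-f^\star\le C_p\,\alpha^{-2/(p-1)}\,T^{-p/(p-1)}
\end{equation}
uniformly over the class.

\subsection{The oracle model}

An algorithm works in the coordinates of $\R^d$ and learns about the instance through two kinds of calls.
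\begin{itemize}
\item An \emph{LMO call} takes $x\in\C$ and $0\ne w\in T_x\M$. It returns an exact maximizer of $\ip{w}{\Log_xy}_x$ over $y\in\C$.
\item An \emph{auxiliary call} evaluates one of the following on points and vectors chosen by the algorithm: $f$, its gradient, membership in $\C$, the inner product, $\Exp$, parallel transport along a geodesic, or the curvature tensor. For points of $\C$ it may also evaluate $\dist$, $\Log$, $D\Log$ or its adjoint.
\end{itemize}
A call that requires feasible points reports an infeasible argument and returns nothing else.

A \emph{$T$-call algorithm} is a deterministic procedure that makes at most $T$ LMO calls and at most $T'$ auxiliary calls, and then outputs a point that must be feasible. The budget $T'$ is arbitrary but independent of $d$.

\subsection{A scalar comparison lemma}

\begin{lemma}[Green function comparison]\label{lem:green}
Let $b$ be bounded and measurable, with $\int_0^1t(1-t)|b|\le\frac14$. If $u''=bu+\mathsf m$ for a finite measure $\mathsf m$, then
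\[
 u(t)=u(0)g_0(t)+u(1)g_1(t)-\int_0^1\mathcal G(t,t')\,\mathsf m(dt'),
\]
where $g_0\asymp1-t$, $g_1\asymp t$ and $\mathcal G\asymp\min(t,t')\,(1-\max(t,t'))$.
\end{lemma}

\begin{proof}
The homogeneous solution with initial data $(0,1)$ satisfies $g(t)=t+\int_0^t(t-t')b(t')g(t')\,dt'$. Since $(t-t')t'/t\le t'(1-t')$, we get $|g(t)/t-1|\le\frac13$. The same holds from the other endpoint. The Wronskian of the two solutions is therefore comparable to one, and variation of constants gives the claim.
\end{proof}

\section{The hard family}\label{sec:family}

\subsection{Scales and norms}

Fix $p\ge2$, a large integer $N$, and a real number $m\in[1,N^2]$. The parameter $m$ controls the sectional curvature. Put $a=10^{-3}$, $c=10^{-7}$ and
\begin{gather*}
 \ell=\log N,\quad \gamma=\ell^{-1},\quad \varepsilon=\ell^{-4},\quad \eta=\ell^{-6},\quad \delta=N^{-3},\\
 \beta=\eta^2/\sqrt m,\qquad R=\min\big\{N\sqrt m,\ (N^{p/2}/\beta)^{1/(p-1)}\big\}.
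\end{gather*}
Then $\sqrt N=o(R)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$, and $N$ is always large in terms of $p$.

Points are $z=(z_0,z_1,\dots,z_N)$, with $z_0=(\tau,o)\in\R\times\R^{d_0}$ and $z_j\in\R$ for $j\ge1$. No estimate depends on $d_0$. We write
\[
 \Av X_j=\frac1N\sum_{j=1}^NX_j,\qquad \Sm X_j=X_0+\Av X_j,\qquad \ip XZ=\Sm\, X_j\!\cdot\! Z_j,
\]
and $|X|_1=\Sm|X_j|$, $|X|_2^2=\ip XX$, $|X|_\infty=\max_j|X_j|$. The symbols $\nabla$, $\nabla^2$ and $\top$ refer to this flat inner product. Let $e_\tau$ be the unit vector along $\tau$, and let $x^-=\max(-x,0)$.

Let $\pi_q$ set the coordinates $z_j$ with $j>q$ to zero, and let $E_q$ be its range. Define
\[
 S_j=\frac1N\sum_{i=1}^jz_i,\qquad \sigma=|o|+\Av|z_j|,\qquad \varrho=4-\tau,\qquad r_j=\varrho+|z_j|,
\]
and the convex domains
\[
 \Omega_i=\{\tau+a\sigma/(2i)<i,\ \ |z|_2<(2+i)R\},\qquad i=1,2 .
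\]
All pointwise estimates are asserted on $\Omega_2$. There $2<\varrho\asymp1+|z|_1\lesssim R$ and $|z|_\infty\le N^3$.

\subsection{The feasible set and the objective}

For a scalar or vector $x$, let $h(x)=\sqrt{1+|x|^2}-1$. The top face of the set is defined by
\[
 G=\tau-c\,(S_N+\Av S_j)+\varepsilon\big(h(\tau,S_N)+\Av\, h(\tau,S_j)\big)+\beta N\,\Sm\, h(z_j/N).
\]
Its truncations are $Y_j=G\circ\pi_j$. Direct differentiation, with $\beta\varrho\lesssim\eta^2N$, gives
\begin{gather}
 (\nabla Y_j)_0=e_\tau+O(\varepsilon),\qquad (\nabla Y_j)_l\in[-3c,-c/2]\quad(1\le l\le j),\label{eq:dY}\\
 |(\nabla^2Y_jX)_l|\lesssim\varepsilon\Big(\frac{|X_l|}{r_l}+\frac{|X|_1}\varrho\Big),\qquad |Y_j-\tau|\le\frac\varrho{100}.\label{eq:ddY}
\end{gather}
In particular $1+|Y_j|\asymp\varrho$.

The side walls use $B=\Sm\, b(|z_j|)$, where $b(0)=b'(0)=0$ and $b''(x)=1/(\delta+x)$. Put $\I(X)=\nabla^2B(X,X)$ and $\I_0(X)=\Sm|X_j|^2/r_j$. Then $0\le B\lesssim\ell|z|_1$ and $|\nabla B|_\infty\lesssim\ell$. By Cauchy--Schwarz,
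\begin{equation}\label{eq:I}
 \frac{|X|_1^2}\varrho\lesssim\I_0(X)\le\Sm\frac{|X_j|^2}{\delta+|z_j|}\le\I(X)\le\frac{|X|_2^2}\delta .
\end{equation}
Let $s=\sigma-1+(-\tau-1)_+$ and $\bar s=s_+/(1+s_+)$. Note that $1+s_+\asymp\varrho$. Define
\begin{gather*}
 W=a\int_0^{s_+}\big(1+\gamma\log(1+u/\delta^2)\big)\,du+\varepsilon\bar sB,\\
 \Psi=G+W+R^{1-p}\big(|z|_2-4\sqrt N\big)_+^p,\\
 \C=\{\Psi\le0\},\qquad f(z)=\tfrac12|z-e_\tau|_2^2 .
\end{gather*}
On $\Omega_2$ the integrand lies in $[1,10]$, and the last term of $\Psi$ vanishes where $s\le1$.

Everywhere $G\ge\tau-2c\,\Av|z_j|$ and $W\ge a(\sigma-1)$. Together with evaluation on the $\tau$-axis, this gives
\begin{equation}\label{eq:loc}
 \{0,\,-\tfrac R2e_\tau\}\subset\C\subset\C^+:=\{\tau+a\sigma/2\le a,\ |z|_2\le2R\}\subset\Omega_1 .
\end{equation}

\subsection{The warping functions}

Coordinate $j$ will be warped essentially by $h(Y_j)$. A cutoff is needed where negative later coordinates push $Y_j$ far below $G$. Choose smooth functions as follows:
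\begin{itemize}
\item $P$ is convex, vanishes on $(-\infty,1]$, and equals $x-2$ on $[3,\infty)$;
\item $\chi:\R\to[0,1]$ vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$;
\item $\vartheta:\R\to[0,1]$ is supported in $[-2,-\delta]$, equals one on $[-1,-2\delta]$, and satisfies $|y\vartheta'(y)|+|y^2\vartheta''(y)|\lesssim1$.
\end{itemize}
Set
\[
 \varphi_j=h(Y_j)\big[1-\vartheta(Y_j)\chi(Q_j)\big],\qquad Q_j=\frac1N\sum_{i>j}P(z_i/Y_j).
\]
The function $Q_j$ is used only where $Y_j<0$, so $\varphi_j$ is smooth. Call the index $j$ \emph{deep} at $z$ if $|Y_j|\le2|G|$.

\begin{lemma}[Warping estimates]\label{lem:phi}
On $\Omega_2$,
\begin{gather}
 |\nabla\varphi_j|_\infty\lesssim\min\{1,|Y_j|\},\qquad |(\nabla^2\varphi_jX)_l|\lesssim\frac{|X_l|}{r_l}+\frac{|X|_1}\varrho,\label{eq:dphi}\\
 |\nabla^2\varphi_j(X,X)|+\ip{\nabla\varphi_j}X^2\lesssim\ip{\nabla Y_j}X^2+\nabla^2Y_j(X,X)+|G|\,\I(X).\label{eq:fine}
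\end{gather}
If $j$ is not deep at $z$, then $\varphi_j=\psi(Y_j)$ near $z$, with $\psi'(Y_j(z))\ge-O(\delta)$.
\end{lemma}

\begin{proof}
Suppose that $Y_j<0$ and $Q_j\le2$. Since $P(x)\ge x-2$,
\begin{equation}\label{eq:neg}
 \frac1N\sum_{i>j}z_i^-\le4|Y_j| .
\end{equation}
By \eqref{eq:dY}, $G\le Y_j+12c|Y_j|$, so $j$ is deep. If $Y_j\le-1$, then $j$ is deep by \eqref{eq:ddY}. An index that is not deep therefore has either $Y_j\ge0$, or $-1<Y_j<0$ and $Q_j>2$. The last assertion follows with $\psi=h$ or $\psi=h(1-\vartheta)$, respectively.

Outside $\mathcal Z=\{-2\le Y_j\le-\delta,\ Q_j\le2\}$, the function $\varphi_j$ is locally of one of these two forms. There \eqref{eq:dphi} and \eqref{eq:fine} follow from \eqref{eq:dY} and \eqref{eq:ddY}.

On $\mathcal Z$ we have $\varrho\asymp1$ and $h(Y_j)\le Y_j^2$. Regard $Q_j$ as a function of the independent variables $Y_j$ and $z_i$. Since $|xP'|\lesssim1+P$ and $x^2P''\lesssim1$, each of the first two derivatives of the cutoff costs a factor $O(1/|Y_j|)$. The diagonal second derivative is supported where $|z_i|\le3|Y_j|$. This gives \eqref{eq:dphi}. It also bounds the left side of \eqref{eq:fine} by the first two terms on the right, plus a multiple of
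\[
 \Big(\frac1N\sum_{i>j}P'(z_i/Y_j)|X_i|\Big)^2+\frac1N\sum_{i>j}P''(z_i/Y_j)X_i^2 .
\]
By Cauchy--Schwarz and \eqref{eq:neg}, this is $O(|Y_j|\I(X))$. Finally, $|Y_j|\le2|G|$ on $\mathcal Z$.
\end{proof}

\subsection{The metric and its connection}

Let
\[
 k(x,\rho)=\eta(\rho^2+x^2)^{(\gamma-1)/2},\qquad \Theta(x,\rho)=\int_0^xk(u,\rho)\,du .
\]
For $1\le\rho\le N^3$ and $|x|\le N^3$,
\begin{equation}\label{eq:k}
\begin{gathered}
 k\asymp\frac\eta{\rho+|x|},\qquad |\partial_xk|+|\partial_\rho k|\lesssim\frac k{\rho+|x|},\qquad x\,\partial_xk\ge-(1-\gamma)k,\\
 |\Theta|\lesssim\eta\min\{\ell,|x|/\rho\},\qquad |\partial_\rho\Theta|\lesssim\eta/\rho .
\end{gathered}
\end{equation}
Put $\rho_j=m+\varphi_j\asymp m+\varrho$, $k_j=k(z_j,\rho_j)$ and $\Theta_j=\Theta(z_j,\rho_j)$. The metric on $\Omega_2$ is
\begin{equation}\label{eq:metric}
 g=|dz_0|^2+\Av\,(\theta^j)^2,\qquad \theta^j=dz_j-\Theta_j\,d\varphi_j .
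\end{equation}

The \emph{frame components} of a tangent vector $X$ are $\theta X=X-\A X$, where $(\A X)_0=0$ and $(\A X)_j=\Theta_j\ip{\nabla\varphi_j}X$. We have
\begin{equation}\label{eq:A}
 |\A X|_\infty+|\A^\top X|_\infty\lesssim\eta\ell|X|_1 .
\end{equation}
Thus $g(X,X)=|\theta X|_2^2=(1+O(\eta\ell))|X|_2^2$.

The Riemannian gradients of $\varphi_j$ and $Y_j$ have frame components
\[
 n_j=(I-\A^\top)^{-1}\nabla\varphi_j,\qquad \nu_j=(I-\A^\top)^{-1}\nabla Y_j .
\]
Differentiate the identity $n_j=\nabla\varphi_j+\Av_i\,\Theta_i(n_j)_i\nabla\varphi_i$ and its analogue for $\nu_j$. Using \eqref{eq:ddY}, \eqref{eq:dphi} and \eqref{eq:k}, we obtain
\begin{equation}\label{eq:dn}
 |dn_j(X)_l|+\varepsilon^{-1}|d\nu_j(X)_l|\lesssim\frac{|X_l|}{r_l}+\frac{|X|_1}\varrho .
\end{equation}
By \eqref{eq:A}, either coordinate or frame components of $X$ may be used here.

\begin{lemma}[Triangular structure]\label{lem:tri}
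On the region where $z_i>-\delta$ for all $i>q$, the objects $\varphi_j,\theta^j,n_j$ with $j\le q$ depend only on $\pi_qz$, and $n_j\in E_q$. Each $E_q$ is totally geodesic, and along it the later coordinate directions are normal to it. On $E_q$ with $q\ge1$ we have $n_q=h'(G)\,\pi_q\nu_N$.
\end{lemma}

\begin{proof}
If $Y_j\le-\delta<z_i$, then $P(z_i/Y_j)=0$. This proves the claim for $\varphi_j$ and $\theta^j$. The linear system for $n_j$ can then be solved inside $E_q$, and its solution is unique.

For $i>q$ we have $\Theta_i=O(|z_i|)$. Hence $g$ is block diagonal along $E_q$, and its tangential block has zero normal derivative. This implies that $E_q$ is totally geodesic. Finally, $\varphi_q=h(Y_q)$ near $E_q$, and on $E_q$ the vector $\pi_q\nu_N$ solves the system that defines $\nu_q$.
\end{proof}

For frame components $X,Z$, define
\begin{equation}\label{eq:omega}
 \omega(X)Z=\big(k_jX_j\ip{n_j}Z\big)_{j\ge1}-\Av_i\,k_iX_iZ_i\,n_i,
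\end{equation}
where the first vector has zeroth component $0$. The map $\omega(X)$ is skew. Since $d\theta^j=-k_j\theta^j\wedge d\varphi_j$, we also have $d\theta(X,Z)+\omega(X)Z-\omega(Z)X=0$. So $\omega$ is the Levi-Civita connection form.

A geodesic with frame velocity $V=\theta z'$ therefore satisfies $z_0'=V_0$, $V_0'=U_0$ and
\begin{equation}\label{eq:geo}
 z_j'=V_j+\Theta_j\varphi_j',\qquad V_j'=-k_j\varphi_j'V_j+U_j,\qquad U:=\Av_i\,k_iV_i^2n_i .
\end{equation}
Here $\varphi_j'$ is the derivative along the curve. Differentiating the first equation gives
\begin{equation}\label{eq:acc}
 (I-\A)z''=U+e,\qquad e_j=\Theta_j\nabla^2\varphi_j(z',z')+(k_j\Theta_j+\partial_\rho\Theta)\,\varphi_j'^2,
\end{equation}
with $e_0=0$. By \eqref{eq:I}, \eqref{eq:dphi} and \eqref{eq:k},
\begin{equation}\label{eq:accbound}
 \Av\, k_jV_j^2\lesssim\eta\,\I_0(z'),\qquad |z''|_\infty\lesssim\eta\ell\,\I_0(z') .
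\end{equation}

\section{Jacobi estimates and logarithmic distortion}\label{sec:jacobi}

\subsection{Geodesics are nearly straight}

Let $z:[0,1]\to\Omega_2$ be a nonconstant geodesic. Define
\[
 v=\max_t|z'|_1,\qquad u_j=v+\max_t|z_j'|,\qquad \mu_j(t)=\frac{u_j}{r_j}+\frac v\varrho,\qquad M(t)=\Sm\, u_j\mu_j .
\]

\begin{lemma}[Near-straightness]\label{lem:straight}
We have $\int\I(z')\,dt\lesssim\ell v$ and $\int|z''|_\infty\,dt\lesssim\eta\ell^2v$. Moreover,
\begin{equation}\label{eq:mu}
 t(1-t)v\lesssim\varrho,\qquad \Sm\mu_j\asymp\mu_0\asymp\frac v\varrho,\qquad \int\mu_j\,dt\lesssim\ell,\qquad \int M\,dt\lesssim\ell v .
\end{equation}
If $j\ge1$ and $z_j(0)=0$, then $t(1-t)\mu_j\lesssim1$. If $\varrho(z(1))\le10$, then $(1-t)v\lesssim\varrho$.
\end{lemma}

\begin{proof}
By \eqref{eq:accbound}, $(B\circ z)''=(1+O(\eta\ell^2))\I(z')$. Also $|(B\circ z)'|\lesssim\ell v$. Integration proves the first bound, and \eqref{eq:accbound} then gives the second.

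Thus each $z_j'$ varies by $o(v)$. It follows that $|z'|_1\asymp v$, $\Sm u_j\asymp v$ and $|z(t)-z(t')|_1\asymp v|t-t'|$. Since $\varrho\asymp1+|z|_1$, this proves the last assertion and shows that $v\lesssim\varrho(z(0))+\varrho(z(1))$. As $\varrho$ is affine,
\[
 \varrho(z(t))\ge t(1-t)\big(\varrho(z(0))+\varrho(z(1))-o(v)\big)\gtrsim t(1-t)v .
\]

By \eqref{eq:I}, $\int v/\varrho\lesssim\ell$. This settles the claims on $\mu_j$ when $u_j\le2v$. Otherwise $j\ge1$ and $z_j$ is monotone, with speed comparable to $u_j$. Then $\int u_j/r_j\lesssim\ell$, and $r_j\gtrsim tu_j$ if $z_j(0)=0$. The bound on $M$ follows by summation.
\end{proof}

\subsection{The Jacobi operator}

\begin{lemma}[Curvature bounds]\label{lem:curv}
On $\Omega_2$ we have $|\Sec|\lesssim\eta/m$. Along a geodesic, the curvature tensor $\mathcal R$ satisfies, in frame components,
\begin{equation}\label{eq:R}
 |(\mathcal R(X,V)V)_j|\lesssim\eta\Big[\frac M\varrho\big(|X_j|+|X|_1\big)+\mu_j\,\Sm_i\,\mu_i|X_i|\Big].
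\end{equation}
\end{lemma}

\begin{proof}
We use $\mathcal R(X,Z)=d\omega(X,Z)+[\omega(X),\omega(Z)]$. With the vector-valued forms $\alpha_j=k_jn_j\theta^j$, formula \eqref{eq:omega} reads
\[
 \omega(X)Z=(\ip{\alpha_j(X)}Z)_{j\ge1}-\Av_i\,Z_i\alpha_i(X).
\]
The multiple of $\theta^j$ in $dk_j$ disappears in the wedge product, so
\[
 d\alpha_j=\big((\Theta_j\partial_xk+\partial_\rho k+k_j^2)\,n_j\,d\varphi_j+k_j\,dn_j\big)\wedge\theta^j .
\]
By \eqref{eq:k} and \eqref{eq:dn},
\[
 |d\alpha_j(X,Z)_l|\lesssim k_j|X_j|\Big(\frac{|Z_l|}{r_l}+\frac{|Z|_1}\varrho\Big)+k_j|Z_j|\Big(\frac{|X_l|}{r_l}+\frac{|X|_1}\varrho\Big).
\]
Since $k_j\lesssim\eta/m$, both $\omega$ and $d\omega$ have operator norm $O(\eta/m)$ for $|\cdot|_2$. This bounds $\Sec$.

Now take $Z=V$, and use $k_j\lesssim\eta/\varrho$ and $k_j|V_j|\lesssim\eta\mu_j$. This bounds $d\omega(X,V)V$ by the right side of \eqref{eq:R}. For the commutator, \eqref{eq:omega} gives
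\begin{equation}\label{eq:omV}
\begin{aligned}
 |(\omega(V)X)_j|&\lesssim\eta\big(\mu_j|X|_1+\Av_i\,\mu_i|X_i|\big),\\
 |(\omega(X)V)_j|&\lesssim\eta\big(\mu_0|X_j|+\Av_i\,\mu_i|X_i|\big).
\end{aligned}
\end{equation}
Composing these two estimates bounds $\omega(V)\omega(X)V$. Inserting $|(\omega(V)V)_j|\lesssim\eta(v\mu_j+M)$ in \eqref{eq:omega} bounds $\omega(X)\omega(V)V$.
\end{proof}

\begin{proposition}[Near-isometry]\label{prop:jacobi}
Along a geodesic in $\Omega_2$ from $x$, write $D\Exp_x$ in frame components. This map, its inverse and their transposes equal $I+O(\eta\ell)$ in the operator norms of $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. If $x\in E_q$, the same holds for the norm $|X|_1+\max_{j>q}|X_j|$.

If $\varrho(z(1))\le10$, then the Jacobi field with initial value $X$ and initial covariant derivative $Z$ has final value $X+Z$, up to an error $O(\eta\ell)(|X|_1+|Z|_1)$ in $|\cdot|_1$.
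\end{proposition}

\begin{proof}
By \eqref{eq:omV}, \eqref{eq:mu} and Picard iteration, parallel transport $\Pi$ and its inverse satisfy $|\Pi X-X|_\infty\lesssim\eta\ell|X|_1$. Hence \eqref{eq:R} also holds in a parallel frame.

Define a symmetric operator with nonnegative entries by
\[
 (\mathsf EX)_j=\ell\,(X_j+\Sm_iX_i)+\Sm_i\,\mathsf K_{ji}X_i,\qquad \mathsf K_{ji}=\int t(1-t)\mu_j\mu_i\,dt .
\]
Lemma~\ref{lem:straight} gives $\Sm_i\mathsf K_{ji}\lesssim\ell$ for every $j$. It also gives $\mathsf K_{ji}\lesssim\ell$ when $x\in E_q$ and $j>q$. By Schur's test, $\mathsf E$ has norm $O(\ell)$ in all four norms.

In the parallel frame, a Jacobi field with initial data $(0,Z)$ solves
\[
 y(t)=tZ-\int_0^t(t-t')\,\mathcal R(y(t'),V)V\,dt' .
\]
Iterate, estimating $\sup_t|y_j(t)|/t$ separately for each $j$. Since $(t-t')t'/t\le t'(1-t')$ and $\int t(1-t)M/\varrho\lesssim\ell$, each iteration is dominated entrywise by $O(\eta)\mathsf E$. Therefore $D\Exp_x-I$ is dominated entrywise by $\sum_{i\ge1}(O(\eta)\mathsf E)^i$. This operator is symmetric and has norm $O(\eta\ell)$. The claims for the transposes and the inverse follow.

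If $\varrho(z(1))\le10$, the row sums and the bound on $M$ remain valid with the weight $1-t$ in place of $t(1-t)$. The same iteration, started from $X+tZ$ and applied to $\sup_t|y_j(t)|$, proves the last claim.
\end{proof}

\begin{corollary}[The logarithm]\label{cor:log}
Any $x,y\in\Omega_1$ are joined by exactly one geodesic in $\Omega_2$. Its initial velocity $\Log_xy$ is smooth in $y$. All these geodesics lie in a fixed compact subset of $\Omega_2$. If $x,y\in E_q$, the geodesic lies in $E_q$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:straight}, such a geodesic stays within $o(\varrho)$ of its chord in $|\cdot|_\infty$. On $\Omega_1$ we have $2-\tau-a\sigma/4\ge\varrho/4$. This gives the compactness claim, and the initial velocities are bounded.

Consider the velocities at $x$ whose geodesics stay in $\Omega_2$ and end in $\Omega_1$. On this open set, $\Exp_x$ is a proper local diffeomorphism to $\Omega_1$, hence a covering. It has one sheet, because near-straightness excludes loops. The same argument applies inside the totally geodesic $E_q$.
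\end{proof}

\section{Power geometry of the hard family}\label{sec:convex}

The function $\Psi$ is not smooth, but at every point a $C^2$ function touches it from below. To obtain one, replace $s$ by a supporting affine function if $s>0$, and replace $W$ by $0$ otherwise. Where $|z|_2\le8\sqrt N$, also replace the last term of $\Psi$ by its tangent plane. In this section, derivatives of $\Psi$ are those of this supporting function.

For fixed $N$ these Hessians are uniformly bounded. So $\Psi$ is semiconvex along smooth curves, and pointwise lower bounds on its second derivative hold in the sense of measures. We also have
\begin{equation}\label{eq:dPsi}
 |\nabla\Psi|_2\lesssim1\ \text{ on }\Omega_2,\qquad |\nabla\Psi-e_\tau|_\infty\le15a\ \text{ where }s\le1 .
\end{equation}

\subsection{Convexity along geodesics}

Put $\mathcal Q(X)=\beta N^{-p/2}(\sqrt N+|z|_2)^{p-2}|X|_2^2$.

\begin{lemma}[Flat convexity]\label{lem:flat}
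On $\Omega_2$ we have $\nabla^2\Psi\gtrsim\nabla^2G+\varepsilon\bar s\,\I+\mathcal Q$. In particular, $\Psi$ is convex on $\Omega_2$.
\end{lemma}

\begin{proof}
Where $|z|_2\le8\sqrt N$ we have $|z|_\infty\le8N$, so the last term of $G$ has Hessian $\gtrsim\mathcal Q$. Elsewhere the last term of $\Psi$ does, because $R^{1-p}\ge\beta N^{-p/2}$.

It remains to treat $W$ where $s>0$. Writing $s'$ and $B'$ for derivatives along $X$,
\[
 \nabla^2W(X,X)=\Big(\frac{a\gamma}{s+\delta^2}-\frac{2\varepsilon B}{(1+s)^3}\Big)s'^2+\frac{2\varepsilon s'B'}{(1+s)^2}+\varepsilon\bar s\,\I(X).
\]
Here $B\lesssim\ell(1+s)$, and $B'^2\lesssim\ell^2(1+s)\I(X)$ by \eqref{eq:I}. The absolute value of the middle term is therefore at most
\[
 \tfrac\varepsilon2(\bar s+\delta^2)\I(X)+O(\varepsilon\ell^2)\,s'^2/(s+\delta^2).
\]
Since $\varepsilon\ell^2=o(\gamma)$, we get $\nabla^2W\ge\frac\varepsilon2(\bar s-\delta^2)\I$. Finally, $\delta^2\I(X)\le\delta|X|_2^2=o(\mathcal Q(X))$.
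\end{proof}

\begin{lemma}[Geodesic margin]\label{lem:margin}
For $x,y\in\C$, the geodesic $z$ of Corollary~\ref{cor:log} satisfies
\[
 -\Psi(z(t))\gtrsim t(1-t)\,\beta N^{-p/2}|x-y|_2^p .
\]
\end{lemma}

\begin{proof}
We claim that, for some constant $c_1>0$,
\begin{equation}\label{eq:diffineq}
 (\Psi\circ z)''\ge c_1\mathcal Q(z')-O(\eta\ell)\,\frac{\I(z')}\varrho\,|\Psi| .
\end{equation}
The left side is at least $\nabla^2\Psi(z',z')+\ip{\nabla\Psi}{z''}$. Where $s\ge1$, the second term is $O(\eta\ell\,\I)$ by \eqref{eq:accbound}, and Lemma~\ref{lem:flat} absorbs it.

Suppose that $s<1$, so that $\varrho\asymp1$. By \eqref{eq:acc}, $\ip{\nabla\Psi}{z''}=\ip{\bar\nu}{U+e}$ with $\bar\nu=(I-\A^\top)^{-1}\nabla\Psi$. By \eqref{eq:dY} and \eqref{eq:dPsi}, $\ip{\bar\nu}{\nu_j}\in[\frac12,2]$. Lemma~\ref{lem:phi} thus gives $\ip{\bar\nu}{n_j}\ge-O(\delta)$ if $j$ is not deep, and $|n_j|_\infty\lesssim|G|$ if it is. Hence
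\[
 \ip{\bar\nu}U\ge-O(\eta)\big(\delta|z'|_2^2+|G|\,\I(z')\big).
\]

In this region $\tau$ and all $S_j$ are bounded, and $|z|_2\lesssim\sqrt N$. Since $S_i\circ\pi_j=S_{\min(i,j)}$, we have
\begin{align*}
 \Av\big[\ip{\nabla Y_j}{z'}^2+\nabla^2Y_j(z',z')\big]
 &\lesssim\tau'^2+S_N'^2+\Av S_j'^2+\frac\beta N|z'|_2^2\\
 &\lesssim\varepsilon^{-1}\nabla^2G(z',z') .
\end{align*}
So \eqref{eq:fine} gives $|e|_1\lesssim\eta\ell(\varepsilon^{-1}\nabla^2G+|G|\I)$. Now $|G|\le|\Psi|+O(\bar s)$ and $\eta\ell=o(\varepsilon)$. Lemma~\ref{lem:flat} absorbs every error except the multiple of $|\Psi|$, which proves \eqref{eq:diffineq}.

By Lemma~\ref{lem:straight}, $\eta\ell\int t(1-t)\I/\varrho=o(1)$. Both endpoint values of $\Psi$ are nonpositive, so Lemma~\ref{lem:green} gives
\[
 -\Psi(z(t))\gtrsim t(1-t)\int_0^1t'(1-t')\,\mathcal Q(z'(t'))\,dt' .
\]
Near-straightness gives $|z'-(y-x)|_2=o(|x-y|_2)$. In particular, $|z|_2\ge|x-y|_2/10$ outside a time interval of length $1/4$. The claim follows.
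\end{proof}

\subsection{Membership in the class}

\begin{proposition}[Admissibility]\label{prop:class}
There is a smooth complete metric on the whole coordinate space that agrees with $g$ near $\C$ and has the following properties.
\begin{enumerate}
\item It is invariant under orthogonal maps of $o$. Each $E_q$ is totally geodesic, with the later coordinate directions normal to it.
\item The set $\C$ has diameter $D\asymp R$ and lies in $\DGUC_p(\alpha)$ with $\alpha\gtrsim\beta R^{p-1}N^{-p/2}$. Its logarithm is that of Corollary~\ref{cor:log}.
\item On $\C$, the singular values of $D\Log$ and the eigenvalues of $\operatorname{Hess}f$ are $1+O(\eta\ell)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a smooth cutoff $\hat\chi$ with values in $[0,1]$ that vanishes near $\C^+$ and equals one outside a compact subset of $\Omega_1$. Choose it even in each $z_j$, $j\ge1$, and radial in $o$. Consider the metric $(1-\hat\chi)g+\hat\chi L|dz|_2^2$ with $L$ very large. It is complete and dominates $g$ on $\Omega_1$. The two properties used in the proof of Lemma~\ref{lem:tri} are preserved, which gives item 1.

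Curves from $\C$ that leave $\Omega_1$ are too long to minimize between points of $\C$. On $\Omega_1\setminus\{x\}$, Gauss's lemma shows that $y\mapsto\|\Log_xy\|_x$ has unit $g$-gradient, tangent to the geodesics from $x$. By Lemma~\ref{lem:margin}, these geodesics stay in $\C$ when $x,y\in\C$. They are therefore the unique minimizers.

The diameter estimate follows from \eqref{eq:loc}. Since $\Psi$ is $O(1)$-Lipschitz on $\Omega_2$, the set $\C$ contains a ball of radius $\gtrsim|\Psi(z)|$ about each $z\in\C$. Lemma~\ref{lem:margin} now gives item 2.

Proposition~\ref{prop:jacobi} bounds $D\Log$. Along a geodesic, $(f\circ z)''=|z'|_2^2+\ip{z-e_\tau}{z''}$. By \eqref{eq:accbound}, the last term is $O(\varrho\,\eta\ell\,\I_0)=O(\eta\ell|z'|_2^2)$.
\end{proof}

\section{From ambient curvature to a zero-chain}\label{sec:chain}

Fix $x\in\C\cap E_q$ and a nonzero vector at $x$ tangent to $E_q$. Its frame components $w$ lie in $E_q$. Let $y$ maximize
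\[
 F(z)=\ip w{\theta\Log_xz}
\]
over $\C$. We will show that $y\in E_{q+1}$.

Throughout this section we assume, for a contradiction, that the last nonzero coordinate of $y$ has index $J\ge q+2$. We put $i=J-1$ and improve $y$ by merging coordinate $J$ into coordinate $i$.

\subsection{Optimality conditions}

\begin{lemma}[Location of the answer]\label{lem:kkt}
We have $y_i\ge0$, $y_J>0$, $\sigma(y)\le1$, $G(y)=0$ and $|\tau(y)|\le\frac1{10}$. After a positive rescaling of $w$, we also have $|w-e_\tau|_\infty\le16a$, and $|\nabla F-w|_\infty\lesssim\eta\ell$ on $\Omega_1$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:jacobi} and \eqref{eq:A} give
\[
 |\nabla F-w|_1+\max_{j>q}|(\nabla F)_j|\lesssim\eta\ell|w|_1,\qquad |\nabla F-w|_\infty\lesssim\eta\ell|w|_\infty .
\]
In particular $\nabla F(y)\ne0$, so $\Psi(y)=0$. The function $\Psi$ is convex and takes negative values. We may therefore rescale $w$ so that $\nabla F(y)$ is a subgradient of $\Psi$ at $y$. Subgradients also obey \eqref{eq:dPsi}. Thus $|w|_1\lesssim1$, and $(\nabla F(y))_j=o(1)$ for $j>q$.

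If $y_j<0$, the $j$th component of every subgradient is at most $-c/2$. If $y_j>0$ and $s(y)>0$, it is at least $a-3c$. Hence $y_j\ge0$ for all $j>q$, and $s(y)\le0$. Then $G(y)=\Psi(y)=0$. The remaining claims follow from \eqref{eq:ddY} and \eqref{eq:dPsi}.
\end{proof}

Let $z(t)\in\C\cap E_J$ be the geodesic from $x$ to $y$, with the notation of Section~\ref{sec:jacobi}. Put
\begin{gather*}
 \zeta_1=y_i,\qquad \zeta_2=y_J,\qquad \lambda=\zeta_2/N,\qquad Y=G(z(t))\le0,\qquad \rho=m+h(Y),\\
 \hat\mu=\mu_0+\frac N{1+Nt},\qquad \varepsilon_0=\eta\min\{\ell,v/m\}+\frac{\eta\ell}N .
\end{gather*}
Then $\zeta_1+\zeta_2\le N$, $\int\hat\mu\lesssim\ell$ and $\varepsilon_0=o(\gamma)$. Since $\varrho(y)\le10$, Lemma~\ref{lem:straight} gives
\begin{equation}\label{eq:tip}
 (1-t)(1+v)\lesssim\varrho,\qquad \int(1-t)\frac M\varrho\,dt\lesssim\ell .
\end{equation}

\subsection{Merging the last two coordinates}

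\begin{lemma}[The last two coordinates]\label{lem:fibers}
Both $z_J/t$ and $V_J$ equal $\zeta_2(1+O(\varepsilon_0))$. Both $z_i/t$ and $V_i$ equal $\zeta_1(1+O(\varepsilon_0))+O(\eta\ell\lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tri}, $(n_l)_J=0$ for $l<J$ when $z_J\ge0$. So \eqref{eq:dn} gives $|(n_l)_J|\lesssim z_J^-/\varrho$ in general. Likewise, $|(n_l)_i|\lesssim z_i^-/\varrho$ for $l<i$ once $z_J\ge0$ is known. Thus, first for $j=J$ and then for $j=i$, equations \eqref{eq:geo} take the form
\[
 z_j'=V_j+b_1z_j,\qquad V_j'=b_2V_j+b_3z_j+b_4 .
\]
The coefficient $b_2$ includes the self-interaction $k_jV_j(n_j)_j/N$, and $\int(|b_1|+|b_2|)\lesssim\varepsilon_0$. Next, $|b_3|\lesssim\eta M/\varrho$, and $b_3=0$ where $z_j\ge0$. Finally, $b_4=0$ for $j=J$, while $b_4=k_JV_J^2(n_J)_i/N$ for $j=i$.

Integrating factors and a time change with derivative $1+O(\varepsilon_0)$ remove $b_1$ and $b_2$. Since $z_j(0)=0\le z_j(1)$, Lemma~\ref{lem:green} gives $z_j^-\lesssim t(1-t)\int|b_4|$. Hence $\int|b_3z_j|\lesssim\int|b_4|$. It follows that $z_j/t$ and $V_j$ both equal $z_j(1)(1+O(\varepsilon_0))+O(\int|b_4|)$.

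For $j=J$ this is the first claim. It implies $z_J\ge0$ and $k_JV_J\lesssim\eta\hat\mu$. Hence $\int|b_4|\lesssim\eta\ell\lambda$ for $j=i$, which gives the second claim.
\end{proof}

Let $\zeta_{\max}$ and $\zeta_{\min}$ be the larger and the smaller of $\zeta_1,\zeta_2$. Let $*\in\{i,J\}$ be an index with $y_*=\zeta_{\max}$. The proof above shows that $\int|U_*|\lesssim\eta\ell\zeta_{\max}/N$.

Freeze $\rho_*$, $\varphi_*'$ and $U_*$ as functions of time. For $0\le u\le2\zeta_{\min}$, solve
\begin{equation}\label{eq:merged}
\begin{gathered}
 \xi'=\Xi+\Theta(\xi,\rho_*)\varphi_*',\qquad \Xi'=-k(\xi,\rho_*)\varphi_*'\,\Xi+U_*,\\
 \xi(0)=0,\qquad \Xi(0)=V_*(0)+u .
\end{gathered}
\end{equation}
For $u=0$ the solution is $(z_*,V_*)$. Gronwall's inequality gives
\begin{equation}\label{eq:var}
 \xi/t,\ \Xi=(\zeta_{\max}+u)(1+O(\varepsilon_0)),\qquad \partial_u\xi/t,\ \partial_u\Xi=1+O(\varepsilon_0).
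\end{equation}
For the second estimate we used $t\,\Xi\,|\partial_xk|\lesssim k$ in the variational equation.

Choose $u=\zeta_{\min}(1+O(\varepsilon_0))$ so that $\xi(1)=\zeta_1+\zeta_2$. Then
\begin{equation}\label{eq:sum}
 |\xi-z_i-z_J|\lesssim t(\varepsilon_0\zeta_{\min}+\lambda).
\end{equation}
Put $K_j=k(z_j,\rho)V_j^2$ for $j\in\{i,J\}$, $\widetilde K=k(\xi,\rho)\Xi^2$ and $\bar k=k(t\zeta_{\max},\rho)$.

\begin{lemma}[Superadditivity]\label{lem:super}
The difference $\Sigma=\widetilde K-K_i-K_J$ satisfies
\[
 \Sigma\ge\tfrac\gamma2\,\bar k\,\zeta_1\zeta_2-O(\eta\lambda\hat\mu).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:k}, the function $\zeta\mapsto\zeta k(t\zeta,\rho)$ is increasing. By \eqref{eq:k} and \eqref{eq:var},
\[
 \partial_u(k\Xi^2)=2k\,\Xi\,\partial_u\Xi+\Xi^2\,\partial_xk\,\partial_u\xi\ge(1+\gamma-O(\varepsilon_0))\,\bar k\,\zeta_{\max}.
\]
Hence $\widetilde K-K_*\ge(1+\gamma-O(\varepsilon_0))\bar k\zeta_1\zeta_2$.

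By Lemma~\ref{lem:fibers}, the remaining $K_j$ is at most $(1+O(\varepsilon_0))\zeta_{\min}^2k(t\zeta_{\min},\rho)+O(\eta\lambda\hat\mu)$. Monotonicity gives $\zeta_{\min}^2k(t\zeta_{\min},\rho)\le\bar k\zeta_1\zeta_2$. Subtract, and use $\varepsilon_0=o(\gamma)$.
\end{proof}

\subsection{Defects of the merged curve}

Define a curve in $\Omega_1\cap E_i$ and a vector field along it by
\[
 \tilde z=(z_0,\dots,z_{i-1},\xi,0,\dots,0),\qquad \widetilde V=(V_0,\dots,V_{i-1},\Xi,0,\dots,0).
\]
The pair fails to be a geodesic by the two defects
\[
 \mathsf p=\theta\tilde z'-\widetilde V,\qquad \mathsf a=\widetilde V'+\omega(\theta\tilde z')\widetilde V,
\]
where $\theta$ and $\omega$ are evaluated at $\tilde z$. The next lemma shows that the main part of $\mathsf a$ has positive inner product with $w$.

\begin{lemma}[Signed defect]\label{lem:defect}
We have $\int|\mathsf p|_1\lesssim\eta\ell^2\lambda/N$. There are functions $\Gamma,\mathsf e\ge0$ with $\int\Gamma=o(1)$ such that
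\begin{gather}
 \ip w{\mathsf a}\ge\tfrac12\Gamma-\mathsf e,\qquad |\mathsf a|_1\le2\Gamma+\mathsf e,\label{eq:sign}\\
 \int(1-t)\,\mathsf e\,dt\lesssim(\eta\ell^2+\ell\beta\zeta_1)\frac\lambda N,\qquad
 \frac\lambda N+\int(1-t)\,\Gamma\,dt\gtrsim\ell^5\beta\zeta_1\frac\lambda N .\label{eq:gain}
\end{gather}
\end{lemma}

\begin{proof}
Call a vector function $X$ \emph{negligible} if $\int(1-t)|X|_1\lesssim\eta\ell^2\lambda/N$. By \eqref{eq:tip}, it suffices that
\begin{equation}\label{eq:negl}
 |X|_1\lesssim\eta\ell\,\frac\lambda N\Big(\hat\mu(1+\mu_0)+\frac M\varrho\Big).
\end{equation}
Tildes denote quantities evaluated at $(\tilde z,\widetilde V)$. We repeatedly use that $k_i|V_i|$, $k_J|V_J|$ and $\tilde k_i\Xi$ are $O(\eta\hat\mu)$.

\emph{Step 1: changes in the warping functions.} Let $1\le l<i$. By Lemma~\ref{lem:tri}, $\varphi_l$ and $n_l$ take the same values at $\tilde z$ as at the point obtained from $z$ by replacing $z_i$ with $(z_i)_+$. By Lemma~\ref{lem:fibers}, $z_i^-\lesssim\lambda$ and $|(z_i^-)'|\lesssim\lambda(1+\mu_0)$. So \eqref{eq:dphi} and \eqref{eq:dn} give
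\[
 |\tilde\varphi_l-\varphi_l|\lesssim\frac\lambda N,\qquad |\tilde\varphi_l'-\varphi_l'|\lesssim\frac\lambda N(1+\mu_0),\qquad |\tilde n_l-n_l|_1\lesssim\frac\lambda{N\varrho}.
\]

Next, $\tilde\varphi_i=h(G(\tilde z))$ and $\varphi_*=h(G(\pi_*z))$, because $z_J\ge0$. The curves $\tilde z$ and $\pi_*z$ differ only in coordinates $i$ and $J$. The difference is $O(\zeta_2)$, and its derivative is $O(\zeta_2(1+\mu_0))$. The diagonal part of $\nabla^2G$, which comes from the last term of $G$, is $O(1/N)$. Hence
\[
 |\tilde\varphi_i-\varphi_*|\lesssim\lambda,\qquad |\tilde\varphi_i'-\varphi_*'|\lesssim\lambda(1+\mu_0).
\]

\emph{Step 2: negligible terms.} The nonzero components of $\mathsf p$ are
\[
 \mathsf p_l=\Theta_l\varphi_l'-\widetilde\Theta_l\tilde\varphi_l'\quad(1\le l<i),\qquad \mathsf p_i=\Theta(\xi,\rho_*)\varphi_*'-\widetilde\Theta_i\tilde\varphi_i' .
\]
By Step 1, $N|\mathsf p_l|$ and $|\mathsf p_i|$ are $O(\eta\ell\lambda(1+\mu_0))$. This proves the bound on $\mathsf p$. By \eqref{eq:omega}, it also shows that $\omega(\mathsf p)\widetilde V$ satisfies \eqref{eq:negl}.

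The rest of $\mathsf a$ is $\widetilde V'+\omega(\widetilde V)\widetilde V$. Its components beyond $i$ vanish. Its $i$th component is
\[
 \big(\tilde k_i\tilde\varphi_i'-k(\xi,\rho_*)\varphi_*'\big)\Xi+U_*-\widetilde U_i .
\]
The first term is $O(\eta\lambda\hat\mu(1+\mu_0))$. In $U_*-\widetilde U_i$, the summands with index below $i$ contribute $O(\eta\lambda M/\varrho)$, and the summand with index $J$ contributes $O(\eta\lambda\hat\mu)$. For the summands with index $i$ there are two cases.
\begin{itemize}
\item If $*=J$, each is $O(\eta\lambda\hat\mu)$, since $|V_i|+\Xi\lesssim\zeta_2$.
\item If $*=i$, their difference is $O(\eta\lambda\hat\mu)$. Indeed, $k_iV_i^2\lesssim\eta\hat\mu\zeta_1$ changes by $O(\eta\hat\mu\zeta_2)$, and by \eqref{eq:dn} the factor $(n_i)_i$ changes by $O(\zeta_2/\zeta_1)$.
\end{itemize}
Coordinate $i$ has weight $1/N$, so this component is negligible.

For $l<i$ the component is $(\tilde k_l\tilde\varphi_l'-k_l\varphi_l')V_l+U_l-\widetilde U_l$, with the first term absent for $l=0$. That term is $O(\eta\mu_l(1+\mu_0)\lambda/N)$. The summands of $U-\widetilde U$ with index below $i$ have total norm $O(\eta\lambda M/(N\varrho))$. Both are negligible.

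Write $G(\pi_iz)=Y+\Delta$ and $G(\tilde z)=Y+\widetilde\Delta$. By \eqref{eq:dY}, $\Delta\asymp\lambda t$ and $|\widetilde\Delta|\lesssim\lambda t$. So replacing $\rho_i$ and $\tilde\rho_i$ by $\rho$ changes $k_iV_i^2$ and $\tilde k_i\Xi^2$ by $O(\eta\lambda\hat\mu)$. Put $\nu=\pi_{i-1}\nu_N$. By Lemma~\ref{lem:tri}, up to a negligible term $\mathsf a$ equals
\[
 \frac1N\Big[K_ih'(Y+\Delta)\,\nu(\pi_iz)+K_Jh'(Y)\,\nu(z)-\widetilde Kh'(Y+\widetilde\Delta)\,\nu(\tilde z)\Big].
\]
Since $h'(Y)\le0$, the bracket is $\mathsf A_1+\mathsf A_2+\mathsf A_3$, where
\begin{align*}
 \mathsf A_1&=K_i\big(h'(Y+\Delta)-h'(Y)\big)\,\nu(\pi_iz)+|h'(Y)|\,\Sigma\,\nu(z),\\
 \mathsf A_2&=h'(Y)\big[K_i(\nu(\pi_iz)-\nu(z))-\widetilde K(\nu(\tilde z)-\nu(z))\big],\\
 \mathsf A_3&=-\widetilde K\big(h'(Y+\widetilde\Delta)-h'(Y)\big)\,\nu(\tilde z).
\end{align*}

\emph{Step 3: the signed term.} Define
\[
 N\Gamma=K_i\big(h'(Y+\Delta)-h'(Y)\big)+|h'(Y)|\,\Sigma_+ .
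\]
Then $0\le\Gamma\lesssim\eta\hat\mu$. By \eqref{eq:dY} and Lemma~\ref{lem:kkt}, $\ip w\nu\ge0.9$ and $|\nu|_1\le1.1$. By Lemma~\ref{lem:super}, the negative part of $\Sigma/N$ is negligible. Up to negligible terms, we therefore have $\ip w{\mathsf A_1}/N\ge0.9\,\Gamma$ and $|\mathsf A_1|_1/N\le1.1\,\Gamma$.

\emph{Step 4: the term $\mathsf A_2$.} By \eqref{eq:dn}, $\nu$ is $O(\varepsilon)$-Lipschitz in $|\cdot|_1$ under changes of coordinates $i$ and $J$. Thus $|\nu(\pi_iz)-\nu(z)|_1\lesssim\varepsilon\lambda t$. We claim that
\begin{equation}\label{eq:swap}
 |\nu(\tilde z)-\nu(z)|_1\lesssim(\varepsilon\zeta_{\min}+\lambda)\,t/N .
\end{equation}
If $*=i$, this is again the Lipschitz bound.

If $*=J$, pass through the two points whose coordinates $i,J$ are $(0,z_J)$ and $(z_J,0)$. The Lipschitz bound handles the first and last moves. In the middle move only one partial sum changes, namely $S_i$, and it enters $G$ with weight $1/N$. So $G$ and $\pi_{i-1}\nabla G$ change by $O(z_J/N^2)$. The component of $\nabla G$ at the occupied coordinate changes by $O(1/N)$, and it enters the linear system for $\nu$ multiplied by $\Theta/N=O(z_J/N)$. Hence $\nu$ changes by $O(z_J/N^2)$, which proves \eqref{eq:swap}.

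Now $K_i\lesssim\bar k\zeta_1\zeta_{\max}+\eta\lambda\hat\mu$, $\widetilde K\lesssim\bar k\zeta_{\max}^2$ and $t\widetilde K\lesssim\eta\zeta_{\max}$. Since $\zeta_{\max}\le N$,
\[
 |\mathsf A_2|_1\lesssim\varepsilon\,|h'(Y)|\,\bar k\zeta_1\zeta_2+\eta\lambda\hat\mu .
\]
By Lemma~\ref{lem:super} and $\varepsilon=o(\gamma)$, the term $\mathsf A_2/N$ is $o(\Gamma)$ plus a negligible term.

\emph{Step 5: the term $\mathsf A_3$.} Replacing $(z_i,z_J)$ by $(z_i+z_J,0)$ changes only $S_i$ and the last term of $G$. Together with \eqref{eq:sum}, this gives
\[
 |\widetilde\Delta|\lesssim t\,(\varepsilon_0\zeta_{\min}+\lambda+\beta\zeta_1\lambda)/N .
\]
Between $Y$ and $Y+\widetilde\Delta$ we have $h''\lesssim1/\varrho$. So $(1-t)h''\lesssim1/(1+v)$ by \eqref{eq:tip}. Since $m\le N^2$, we also have $\varepsilon_0/(1+v)\lesssim\eta\ell/\sqrt m$. Therefore
\[
 (1-t)|\mathsf A_3|_1\lesssim\frac{\eta\zeta_{\max}}N\Big(\frac{\eta\ell}{\sqrt m}\zeta_{\min}+\lambda+\beta\zeta_1\lambda\Big)\lesssim(\ell\beta\zeta_1+\eta)\lambda .
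\]
Steps 2--5 prove \eqref{eq:sign} and the first part of \eqref{eq:gain}.

\emph{Step 6: the size of $\Gamma$.} Let $t\in[\frac14,\frac12]$. If $|Y|\le1$, the first term of $\Gamma$ gives
\[
 \lambda+N\Gamma\gtrsim\lambda\Big(1+\frac{\eta\zeta_1^2}{m+\zeta_1}\Big)\gtrsim\frac{\eta\zeta_1\lambda}{\sqrt m}.
\]
If $|Y|>1$, use the second term and Lemma~\ref{lem:super}. Since $\rho+\zeta_{\max}\lesssim m+R+N\lesssim N\sqrt m$, we get
\[
 \lambda+N\Gamma\gtrsim\gamma\bar k\zeta_1\zeta_2\gtrsim\frac{\gamma\eta\zeta_1\lambda}{\sqrt m}.
\]
As $\gamma\eta/\sqrt m=\ell^5\beta$, the second part of \eqref{eq:gain} follows.
\end{proof}

\subsection{One new coordinate per call}

\begin{proposition}[Zero-chain property]\label{prop:chain}
If $x\in\C\cap E_q$ and $w\ne0$ is tangent to $E_q$, then every LMO solution at $(x,w)$ lies in $E_{q+1}$.
\end{proposition}

\begin{proof}
Assume otherwise, and keep the notation above. Let $\tilde y=\tilde z(1)$ and
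\[
 \mathsf y(t)=\Exp_{\tilde z(t)}\big((1-t)\widetilde V(t)\big),
\]
so that $\mathsf y(1)=\tilde y$. The derivative $\mathsf y'(t)$ is the final value of the Jacobi field with initial data $(\widetilde V+\mathsf p,\,-\widetilde V+(1-t)\mathsf a)$. The tangential field with data $(\widetilde V,-\widetilde V)$ vanishes at the endpoint. So Proposition~\ref{prop:jacobi} gives
\[
 \big|\mathsf y'-\mathsf p-(1-t)\mathsf a\big|_1\lesssim\eta\ell\,\big(|\mathsf p|_1+(1-t)|\mathsf a|_1\big)
\]
as long as these geodesics lie in $\Omega_2$ and $\varrho(\mathsf y)\le10$.

Start from $t=1$ and decrease $t$. By Lemma~\ref{lem:defect}, $\mathsf y(t)$ stays within $o(1)$ of $\tilde y$ in $|\cdot|_1$, and hence in $\Omega_1\cap\{\varrho<5\}$. By Corollary~\ref{cor:log}, the geodesics stay in a compact subset of $\Omega_2$. The estimate therefore holds on all of $[0,1]$.

At $t=0$ the fields $\widetilde V$ and $V$ agree in the coordinates up to $q$. Hence $F(\mathsf y(0))=\ip w{\widetilde V(0)}=F(y)$. Integrating $\ip{\nabla F}{\mathsf y'}$ with Lemmas~\ref{lem:kkt} and~\ref{lem:defect} gives
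\[
 F(\tilde y)-F(y)\ge\frac14\int(1-t)\Gamma\,dt-O(\eta\ell^2+\ell\beta\zeta_1)\frac\lambda N .
\]

It remains to restore feasibility. Passing from $y$ to $\tilde y$ preserves $\tau$ and $\sigma$. It increases $S_i$ by $\lambda$ and fixes the other partial sums. Since $h''\le1$,
\[
 G(\tilde y)\le(-c/2+\beta\zeta_1)\,\lambda/N .
\]
Let $y^\circ=\tilde y+(c/4-2\beta\zeta_1)(\lambda/N)\,e_\tau$. Both $\partial_\tau G$ and $\partial_\tau F$ lie in $[\frac12,2]$. Thus $G(y^\circ)\le0$ and $s(y^\circ)\le0$, so $y^\circ\in\C$. Moreover,
\[
 F(y^\circ)-F(y)\ge\frac c8\Big(\frac\lambda N+\int(1-t)\Gamma\,dt\Big)-O(\eta\ell^2+\ell\beta\zeta_1)\frac\lambda N .
\]
By \eqref{eq:gain}, the first term is $\gtrsim(1+\ell^5\beta\zeta_1)\lambda/N$. The right side is therefore positive for large $N$. This contradicts the optimality of $y$.
\end{proof}

\section{Oracle-level sharpness}\label{sec:main}

\subsection{The resisting oracle}

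\begin{lemma}[Objective gap]\label{lem:gap}
If $q\le N/8$ and $z\in\C\cap E_q$, then $f(z)-f^\star\ge c^2/5$.
\end{lemma}

\begin{proof}
Let $u=(\Av z_j^2)^{1/2}$. From $G\le0$ we get $\tau\le2c\,\Av|z_j|\le2cu\sqrt{q/N}$. Hence
\[
 f(z)\ge\tfrac12-\tau+\tfrac12u^2\ge\tfrac12-\tfrac14c^2 .
\]
The point with $\tau=c^2$, $o=0$ and $z_1=\dots=z_N=c$ has $s<0$ and $G\le-c^2/2+o(1)$. It is feasible, and its objective value is $\frac12-\frac12c^2+\frac12c^4$.
\end{proof}

\begin{proposition}[Hiding the chain]\label{prop:resist}
Let $N=8T$. Divide the metric and the objective of Proposition~\ref{prop:class} by $D^2$, so that $\C$ has diameter one. For every $T$-call algorithm, there are a dimension $d_0$ and a linear choice of coordinates in which its error is $\gtrsim R^{-2}$.
\end{proposition}

\begin{proof}
Let $d$ be large in terms of $N+T+T'$, and fix a unit vector $e_\tau\in\R^d$. An orthonormal family $\mathbf u_1,\dots,\mathbf u_N\perp e_\tau$ defines a copy of the instance. The coordinates of a point $\mathbf z$ are $\tau=e_\tau\cdot\mathbf z$ and $z_j=\sqrt N\,\mathbf u_j\cdot\mathbf z$, and $o$ is its remaining component.

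After $q$ answered LMO calls, we will have fixed $\mathbf u_1,\dots,\mathbf u_q$. We maintain the following property: all past answers are valid for every completion $\mathbf u_{q+1},\dots,\mathbf u_N$ orthogonal to the points and vectors in the transcript. It suffices to check one such completion. Indeed, any two are related by an orthogonal map that fixes the transcript, and this map carries one instance to the other.

Given a new call, choose a completion that is also orthogonal to its arguments. The arguments then lie in $E_q$. For an auxiliary call, every returned point or vector lies in $E_q$. This holds because $E_q$ is totally geodesic, the later coordinate directions are normal to it, and $df$ vanishes on them. For an LMO call, Proposition~\ref{prop:chain} places the answer in $E_{q+1}$, and we fix $\mathbf u_{q+1}$. The property is preserved in both cases.

At the end, choose the completion orthogonal to the output as well. The output then lies in $E_T$. Lemma~\ref{lem:gap} gives an error of at least $c^2/(5D^2)$.
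\end{proof}

\subsection{Optimality of the Frank--Wolfe exponent}

\begin{theorem}[Minimax sharpness]\label{thm:main}
For every $p\ge2$ there are $\alpha_p,c'_p>0$ such that the following holds for every $\iota\in(0,\frac12]$ and all $T\ge T_0(p,\iota)$.
\begin{enumerate}
\item If $p>2$, then for every $T$-call algorithm there is an instance in $\mathcal P_p(\alpha_p,\iota)$ on which its output $\hat x$ satisfies
\[
 f(\hat x)-f^\star\ge c'_p\,T^{-p/(p-1)}(\log T)^{-24/(p-1)} .
\]
Hence the minimax exponent of this class is $p/(p-1)$, and short-step RFW attains it.
\item If $p=2$, then for every $T$-call algorithm there is an instance in $\mathcal P_2(\alpha_2(\log T)^{-12},\iota)$ with $f(\hat x)-f^\star\ge c'_2T^{-2}$. Hence no algorithm guarantees the error $\operatorname{poly}(1/\alpha)\,T^{-r}$ with $r>2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $N=8T$ and $m=1$, so that $\beta=\ell^{-12}$. For $p>2$ and large $N$ we have $R=(N^{p/2}\ell^{12})^{1/(p-1)}$, and Proposition~\ref{prop:class} gives $\alpha\gtrsim1$. For $p=2$ we have $R=N$ and $\alpha\gtrsim\ell^{-12}$.

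The rescaling by $D^{-2}$ preserves $\alpha$, the singular values of $D\Log$ and the eigenvalues of $\operatorname{Hess}f$. The last two are $1+O(\ell^{-5})$. Proposition~\ref{prop:resist} gives the lower bounds, and \eqref{eq:upper} is the matching upper bound.
\end{proof}

\subsection{Arbitrarily small curvature}

\begin{theorem}[Small curvature changes the exponent]\label{thm:curv}
For every $p>4$ there are $\alpha_p,c'_p>0$ such that the following holds for all $\kappa>0$, $\iota\in(0,\frac12]$ and $T\ge T_0(p,\kappa,\iota)$. For every $T$-call algorithm there is an instance in $\mathcal P_p(\alpha_p,\iota)$, with $|\Sec|\le\kappa^2$ on a neighborhood of $\C$, on which
\[
 f(\hat x)-f^\star\ge c'_p\,T^{-p/(p-2)}(\log T)^{-24/(p-2)} .
\]
\end{theorem}

\begin{proof}
Take $N=8T$ and $m=(N^{p/2}\ell^{12})^{2/(p-2)}$. Since $p>4$, we have $m\le N^2$ for large $N$. Then $R=(N^{p/2}/\beta)^{1/(p-1)}=\sqrt m$, so $\alpha\gtrsim1$.

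By Lemma~\ref{lem:curv}, the rescaled metric has $|\Sec|\lesssim D^2\eta/m\lesssim\eta$ near $\C$. This tends to zero with $T$. Proposition~\ref{prop:resist} gives an error $\gtrsim1/m$.
\end{proof}

The inequality $p/(p-2)<(p+2)/(p-1)$ holds exactly when $p>4$. Theorem~\ref{thm:curv} therefore separates every positive curvature bound from the flat case, where \cite[Corollary 3.5]{Po} gives the rate $\Theta(T^{-(p+2)/(p-1)})$.

\begin{remark}[Intrinsic algorithms]\label{rem:span}
Suppose that an algorithm builds its queries and its output from the starting point $0$, gradients and LMO answers, using linear combinations of tangent vectors, $\Exp$, $\Log$ and parallel transport. By Propositions~\ref{prop:class} and~\ref{prop:chain}, it remains in $E_T$. Both theorems then hold on one fixed instance for each $T$. The algorithm may be randomized and may choose its coefficients with full knowledge of that instance.
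\end{remark}

\section{Discussion and outlook}\label{sec:disc}

The analysis of \cite{Ng} uses the modulus of the feasible set, the conditioning of the objective and the distortion of the logarithm. Theorem~\ref{thm:main} shows that no algorithm obtains a better exponent from these quantities alone. An accelerated Riemannian method must use further information about the manifold. Theorem~\ref{thm:curv} shows that, for $p>4$, a two-sided bound on the sectional curvature near the feasible set is not enough to recover the Euclidean rate.

The results have several limits. The instances depend on $T$ and have large dimension. Their curvature is not required to have one sign, and in Theorem~\ref{thm:main} it is not bounded uniformly in $T$. Outside the class of Remark~\ref{rem:span}, the bounds cover deterministic algorithms that access the metric through calls. For $p=2$, the modulus decays polylogarithmically with $T$.

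Three questions remain. The first is the exact exponent under a fixed curvature bound, which for $p>4$ now lies in $[\,p/(p-1),\,p/(p-2)\,]$. The second is whether the Euclidean rate is attainable for all $p\le4$ on manifolds of bounded geometry. The third is whether an obstruction of the present kind occurs on the positive-definite cone.

\end{document}
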